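# The size of forward scenario trees for Gaussian and log-concave processes

Claude

*Autonomous unpublished manuscript*

**Abstract** The forward construction of Heitsch and Römisch grows a scenario tree by adding nodes at each stage until a prescribed tolerance is met. We ask how large the tree becomes. For mean-square tolerances and Gaussian processes, its number of scenarios is at most a fixed power of the number needed by any approximation, anticipative or not, that is more accurate at every stage by a fixed factor. Power and factor depend only on the dimension of a single stage, and not on the horizon. The proof compares both numbers with the largest principal minor of the scaled covariance matrix. If forward selection is run on an independent Gaussian sample of any size, the bound persists with high probability, up to a factor polylogarithmic in the horizon. With minimal reductions and a two-threshold choice of tolerances, the power drops to $1+\delta$ for all log-concave processes, with an accuracy factor that also depends on $\delta$. No nonanticipative construction attains the power one. For Gaussian processes we also obtain an explicit rule for the tolerances.

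**Keywords** Stochastic programming · Multistage · Scenario tree · Forward selection · Gaussian process · Log-concave measure

**Mathematics Subject Classification** 90C15 · 60G15 · 94A34

## 1 Introduction

A multistage stochastic program is driven by a process $\xi=\{\xi_t\}_{t=1}^T$ with values in $\mathbb R^d$ and deterministic $\xi_1$. For computations, $\xi$ is replaced by a process $\xi_{\rm tr}$ whose finitely many scenarios form a tree. The numbers $n_t$ of nodes at the stages $t=1,\dots,T$ determine the size of the resulting program.

The forward construction of Heitsch and Römisch [11, Algorithm 4.5], which is used in current software [17], does not fix these numbers in advance. The user prescribes positive tolerances $\varepsilon=(\varepsilon_2,\dots,\varepsilon_T)$. At stage $t$, the existing clusters of scenarios are subdivided until $\xi_t$ is approximated within $\varepsilon_t$. Thus the error is controlled by design. The size is not estimated in [11], and the tolerances are set there by an empirical rule. Since the method looks only at the current stage and never revises a branching, it might lose a factor exponential in $T$ against a well planned approximation. The experiments in [11] have $T=2184$.

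Earlier work on related questions falls into four groups.

1. For a single reduction step, forward selection [8] has an unbounded approximation ratio in general [19]. Greedy quantization is rate optimal in fixed dimension for a large class of distributions [16].
2. The quantization error of many Gaussian processes is known asymptotically [15]. The quantizers use the Karhunen–Loève expansion and therefore the whole path.
3. Causal codes for stationary Gaussian sources come within a bounded number of bits per time step of Shannon's bound [5]. For numbers of scenarios this corresponds to a factor exponential in $T$.
4. Sizes of other tree constructions are estimated in [18], with bounds exponential in $T$, and in [10] for diffusions. Both papers use adapted distances, which are stronger than the distance considered here.

We know of no earlier comparison of the forward construction with the best approximation of the same process that is uniform in $T$.

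In the present paper we give such a comparison for mean-square tolerances. Let $N(\varepsilon)$ be the least number of scenarios of a process $\tilde\xi$, coupled with $\xi$ in any way, such that
$$\mathbb E|\xi_t-\tilde\xi_t|\le\varepsilon_t\qquad(t=2,\dots,T).$$
Here $|\cdot|$ is the Euclidean norm. This competitor may anticipate, and its errors are measured only in $L_1$. Let $\Sigma^\varepsilon$ be the covariance matrix of $(\xi_2/\varepsilon_2,\dots,\xi_T/\varepsilon_T)$, and put
$$G(\varepsilon):=\max_S\,(\det\Sigma^\varepsilon_S)^{1/2}.$$
The maximum runs over all principal submatrices, and the empty one has determinant 1. For every Gaussian process and all tolerances we prove that the forward tree satisfies
$$G(C_0\varepsilon)\le N(\varepsilon)\le n_T\le G(c\varepsilon)^C\le N(c\varepsilon/C_0)^C.\tag{1}$$
The constant $C_0$ is absolute, and $c,C>0$ depend only on $d$.

The idea is that a greedy branching in a tree with $n$ clusters removes at least a fraction of order $1/n$ of the current squared error. For most branchings, the determinant of an error covariance matrix falls by a comparable fraction, and this determinant cannot fall indefinitely. Determinant arguments of this kind are familiar from linear bandits [1] and reduced bases [6]. The role of $G$ resembles that of the determinant bound in discrepancy theory [13]. The additional difficulty here is that some branchings only resolve noise far below the tolerance. These have to be counted separately.

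Section 2 specifies the algorithm and records facts on log-concave laws. Section 3 contains the lower bound and the determinant estimates. In Sect. 4 we prove (1), obtain the power $1+\delta$ for a two-threshold variant on log-concave processes, and show the limits of such results. Section 5 treats sampled Gaussian scenarios, and Sect. 6 the choice of tolerances.

## 2 Forward construction and log-concave laws

We regard $\xi$ as the identity on $\mathbb R^{Td}$, endowed with its law $P$, and write $\|\cdot\|$ for the norm of $L_2(P)$. The input $\mu$ of the algorithm is $P$, except in Sect. 5, where it is an empirical measure. The following is [11, Algorithm 4.5] with $r=2$.

**Algorithm 2.1** (*Forward tree construction*).

**Step 1:** Set $\mathcal C_1:=\{\mathbb R^{Td}\}$ and $\xi_{{\rm tr},1}:=\xi_1$.

**Step t:** For each cluster $A\in\mathcal C_{t-1}$, choose a finite nonempty set $\mathcal N_A$ of nodes in the support of $\xi_t$ under $\mu(\cdot\,|A)$, such that
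$$\sum_{A\in\mathcal C_{t-1}}\int_A\operatorname{dist}(\xi_t,\mathcal N_A)^2\,d\mu\le\varepsilon_t^2.\tag{2}$$
Divide $A$ into cells according to the node nearest to $\xi_t$, breaking ties by a fixed order of the nodes. The cells form $\mathcal C_t$. On each cell, $\xi_{{\rm tr},t}$ equals its node.

We put $n_t:=|\mathcal C_t|$. The *error* of a cluster or cell is its contribution to the sum in (2). We consider two ways of choosing the nodes.

**(F)** *Forward selection* ([8], [11, Algorithm 2.3]). Start with a best single node in every cluster. While (2) fails, add a node that lowers the sum most, among all candidates in all clusters.

**(M)** *Minimal reduction.* Use the least total number of nodes for which (2) can hold, and place them so as to minimize the sum.

All clusters are convex, and $\xi_{\rm tr}$ is adapted to $\xi$. The first $t$ steps do not depend on later stages. Hence each bound on $n_T$ below also applies to $n_t$, with $G$ and $N$ formed from the first $t$ stages.

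Replacing $\xi_t$ by $(\xi_t-\mathbb E\xi_t)/\varepsilon_t$, we may assume in proofs that $\mathbb E\xi_t=0$ and $\varepsilon_t=1$. We call this the *normalized* case.

A law is *log-concave* if it has a log-concave density on the affine hull of its support. This class contains all Gaussian laws. It is closed under linear maps and under conditioning on convex sets of positive probability. We use the following known facts.

**Lemma 2.2** *There is an absolute constant $\kappa\ge1$ such that the following hold for every log-concave $U$ in $\mathbb R^k$, where $\sigma^2:=\mathbb E|U-\mathbb EU|^2$.*

(a) $\mathbb E|U-\mathbb EU|^4\le\kappa\sigma^4$.

(b) *For $\lambda>0$, the probability of $|U-\mathbb EU|\le\lambda\sigma$ has a positive lower bound depending only on $k$ and $\lambda$.*

(c) *If $k=1$ and $j\ge1$, some set $\mathcal N$ of $j$ points satisfies $\mathbb E\operatorname{dist}(U,\mathcal N)^2\le\kappa\sigma^2/j^2$.*

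(d) *If $\operatorname{Cov}U$ is nonsingular, the differential entropy satisfies $h(U)\ge\frac12\log\det\operatorname{Cov}U-k\log\kappa$.*

(e) *If $U$ is Gaussian and $A$ is convex with positive probability, then $\operatorname{Cov}(U\,|\,U\in A)\preceq\operatorname{Cov}U$.*

Parts (a) and (b) follow from [14, Theorems 5.22 and 5.14]. Part (c) is Pierce's lemma [9, Sect. 6] combined with (a). Part (d) is the entropic form [2] of the slicing theorem [12]; for Gaussian laws it is elementary. Part (e) is due to Brascamp and Lieb [3].

The next lemma shows that one new node removes a fixed fraction of the error of a convex cell. Local estimates of this type also underlie [16].

**Lemma 2.3** *There is $\pi_0\in(0,1]$, depending only on $d$, with the following property. Let $U$ be log-concave in $\mathbb R^d$, let $a\in\mathbb R^d$, and let $s^2:=\mathbb E|U-a|^2>0$. Then some closed ball $K$ satisfies $\mathbb P(U\in K)\ge\pi_0$ and*
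$$|x-b|^2\le|x-a|^2-s^2/16\qquad(x,b\in K).$$

*Proof* Lemma 2.2(a) gives $\mathbb E|U-a|^4\le16\kappa s^4$. By the Paley–Zygmund inequality, $|U-a|\ge s/2$ has probability at least $1/(32\kappa)$. By Chebyshev's inequality, the shell $s/2\le|x-a|\le8\sqrt\kappa\,s$ therefore has probability at least $1/(64\kappa)$.

Cover the shell by balls of radius $s/8$ centered in it, their number depending only on $d$. Let $K$ be the most probable ball. For $x,b\in K$ we have $|x-a|\ge3s/8$ and $|x-b|\le s/4$, which gives the inequality. □

We fix $\gamma:=\pi_0/64$ and $\alpha:=\gamma/12$. No attempt is made to optimize constants.

## 3 Principal minors

The lower bound in (1) is Shannon's entropy bound, applied to the best set of coordinates.

**Proposition 3.1** *If $\xi$ is log-concave, then $N(\varepsilon)\ge G(C_0\varepsilon)$ with $C_0:=2e\kappa$.*

*Proof* Consider the normalized case. Let $U$ consist of $k$ coordinates of $\xi$ with nonsingular covariance. Let $\tilde U$ consist of the same coordinates of a competitor with $N(\varepsilon)$ scenarios. Since $\mathbb E|U_j-\tilde U_j|\le1$, we have $h(U_j-\tilde U_j)\le\log(2e)$. Writing $I(\cdot\,;\cdot)$ for mutual information and using Lemma 2.2(d), we obtain
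$$\log N(\varepsilon)\ge I(U;\tilde U)\ge h(U)-\sum_{j=1}^k h(U_j-\tilde U_j)\ge\tfrac12\log\det\operatorname{Cov}(U/C_0).\qquad\square$$

For the upper bounds we split $\xi$ into a part controlled by $G$ and a remainder that is small at every stage. The selection in the proof is a form of Wynn's procedure for D-optimal designs [20]. We write $|\cdot|_F$ for the Frobenius norm.

**Lemma 3.2** *Let $\xi$ be square integrable and normalized, and let $\beta,\delta\in(0,1]$. There are a linear function $X$ of $\xi$ with values in some $\mathbb R^m$, $m\ge0$, and matrices $L_t\in\mathbb R^{d\times m}$ such that $\zeta_t:=\xi_t-L_tX$ satisfies*
$$|L_t|_F^2+\|\zeta_t\|^2\le\beta^2\qquad(t=2,\dots,T)\tag{3}$$
*and*
$$\det(I+\operatorname{Cov}X)\le G\big(\beta\sqrt{\delta/(3d)}\;\varepsilon\big)^{2+2\delta}.\tag{4}$$

*Proof* Put $\eta:=\beta/\sqrt{3d}$. Write the coordinates of $\xi$ as $\xi_{t,i}=\eta\,u_{t,i}^\top z$, where $z$ is a linear function of $\xi$ with identity covariance.

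Start with $F:=I$. As long as one of the vectors $u=u_{t,i}$ satisfies $u^\top F^{-1}u>3$, replace $F$ by $F+uu^\top$. Repetitions are allowed. Each step multiplies $\det F$ by $1+u^\top F^{-1}u>4$, while $\det F$ grows at most polynomially in the number of steps. So the procedure stops after some number $m$ of steps. Then $F=I+H^\top H$, where the rows of $H$ are the chosen vectors, and $\det F\ge4^m$.

Set $X:=Hz$. For $u=u_{t,i}$, let the $i$th row of $L_t$ be $\eta\,u^\top F^{-1}H^\top$. Then $\zeta_{t,i}=\eta\,u^\top F^{-1}z$. The squared length of this row and the variance of $\zeta_{t,i}$ add up to
$$\eta^2u^\top F^{-1}(H^\top H+I)F^{-1}u=\eta^2u^\top F^{-1}u\le3\eta^2.$$
Summation over $i$ gives (3).

Next, $\det F=\det(I+HH^\top)=\det(I+\operatorname{Cov}X)$ is the sum of all principal minors of $HH^\top$. A minor of order $j$ vanishes if it involves a coordinate twice. Otherwise it is at most $\delta^jg^2$, where $g:=G(\eta\sqrt\delta\,\varepsilon)$. Hence $\det F\le(1+\delta)^mg^2$.

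By convexity, $(1+\delta)\log(1+\delta)\le\delta\log4$ for $0\le\delta\le1$. Thus $(1+\delta)^m\le(\det F)^{\delta/(1+\delta)}$, and (4) follows. □

Now let $\mathcal C_1,\dots,\mathcal C_T$ be successively finer finite partitions, with $\mathcal C_1$ trivial. Let $\mathbb E_t$ denote conditional expectation given $\mathcal C_t$. With $X$ from Lemma 3.2, define
$$Q_t:=I+\operatorname{Cov}(X-\mathbb E_tX),\qquad\rho_t:=\det Q_{t-1}/\det Q_t .$$

**Lemma 3.3** *We have $Q_{t-1}\succeq Q_t\succeq I$ and*
$$\prod_{t=2}^T\rho_t\le\det(I+\operatorname{Cov}X),\tag{5}$$
$$\operatorname{tr}(L_tQ_tL_t^\top)\le2\beta^2+2\|\xi_t-\mathbb E_t\xi_t\|^2,\tag{6}$$
$$\|(\mathbb E_t-\mathbb E_{t-1})L_tX\|^2\le(\rho_t-1)\operatorname{tr}(L_tQ_tL_t^\top).\tag{7}$$

*Proof* By orthogonality, $Q_{t-1}-Q_t=\operatorname{Cov}((\mathbb E_t-\mathbb E_{t-1})X)$. This gives the ordering, and (5) follows by telescoping.

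The trace in (6) equals $|L_t|_F^2+\|L_tX-\mathbb E_tL_tX\|^2$. Inserting $L_tX=\xi_t-\zeta_t$ and using (3) gives (6).

The eigenvalues of $Q_t^{-1}Q_{t-1}$ are at least 1 and have product $\rho_t$. Hence $Q_{t-1}-Q_t\preceq(\rho_t-1)Q_t$, which implies (7). □

## 4 The size of forward trees

### 4.1 Arbitrary tolerances

We first isolate three properties of the algorithm. For a Borel set $A$ let
$$V_t(A):=\min_{a\in\mathbb R^d}\int_A|\xi_t-a|^2\,dP .$$
For $A\in\mathcal C_{t-1}$, let $k_A$ be the number of its children in $\mathcal C_t$, and let $V_t'(A)$ be the sum of $V_t$ over these children. We say that $A$ *branches* at stage $t$ if $k_A\ge2$. A sequence of partitions as in Sect. 3 is called *economical* if all its sets are convex and, for $t=2,\dots,T$,

**(E1)** $\sum_{B\in\mathcal C_t}V_t(B)\le2\varepsilon_t^2$;

**(E2)** $V_t'(A)\le(1-\alpha)V_t(A)$ whenever $A$ branches at $t$;

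**(E3)** $V_t(A)\ge\alpha\,k_A^{1+\alpha}\varepsilon_t^2/n_t$ whenever $A$ branches at $t$.

**Lemma 4.1** *If $\xi$ is log-concave, Algorithm 2.1 with $\mu=P$ and either rule* (F) *or rule* (M) *produces economical partitions.*

*Proof* Consider the normalized case. Condition (E1) follows from (2).

For any system of nodes, apply Lemma 2.3 to the conditional law of $\xi_t$ on a cell of largest error, with $a$ the node of that cell. The ball $K$ meets the support of this law. Hence some admissible new node lowers the error by at least $\gamma$ times the largest cell error. In particular, with $j$ nodes present the total error can be multiplied by at most $1-\gamma/j$, so both rules terminate.

Let $A$ have $k\ge2$ children. Under (F), let $e_i$ be the error of $A$ when it has $i$ nodes. Under (M), let $e_i$ be its least possible error with $i$ nodes. We claim that
$$e_{i+1}\le(1-\gamma/i)\,e_i,\qquad e_i\ge(k-i)\gamma/n_t\qquad(1\le i<k).\tag{8}$$

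Under (F), consider the moment at which $A$ receives its $(i+1)$th node. The total error exceeds 1, so the largest cell error is at least $\max\{e_i/i,1/n_t\}$. Hence $e_i-e_{i+1}$ is at least $\gamma$ times this number, and (8) follows.

Under (M), the first inequality follows by adding a node to an optimal set for $A$. Let $E(j)$ be the least total error with $j$ nodes. For $n_{t-1}\le j<n_t$ we have $E(j)>1$, and so $E(j)-E(j+1)\ge\gamma/n_t$. Replacing the $k$ nodes of $A$ by $i$ optimal ones shows that
$$e_i-e_k\ge E(n_t-k+i)-E(n_t)\ge(k-i)\gamma/n_t.$$

The first inequality in (8) implies $e_i\le i^{-\gamma}e_1$. We use the second one with $i=\lceil k/2\rceil$, for which $k-i\ge k/3$. This yields
$$e_k\le(1-\gamma)e_1,\qquad e_1\ge\frac{\gamma\,k^{1+\gamma}}{6n_t}.\tag{9}$$
The conditional mean lies in the convex support, so $e_1=V_t(A)$. Since $V'_t(A)\le e_k$, conditions (E2) and (E3) follow. □

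**Proposition 4.2** *There are $c\in(0,1]$ and $C\ge1$, depending only on $d$, such that $n_T\le G(c\varepsilon)^C$ for every Gaussian process and every economical sequence of partitions.*

*Proof* Consider the normalized case. We apply Lemma 3.2 with $\delta=1$ and a number $\beta\in(0,1]$ fixed below. A cluster $A$ that branches at stage $t$ is called *wide* if
$$\alpha V_t(A)\ge4\beta^2P(A),$$
and *narrow* otherwise.

*Branchings are balanced.* Let $A$ branch at $t$, so that $V_t(A)>0$ by (E3). Suppose that a child $B$ has conditional probability $1-u$ with $u\le1/2$. Work under $P(\cdot\,|A)$, and put $U:=\xi_t-\mathbb E\xi_t$ and $\sigma^2:=\mathbb E|U|^2$. We have $\mathbb E[U1_B]=-\mathbb E[U1_{A\setminus B}]$. Thus (E2), the Cauchy–Schwarz inequality and Lemma 2.2(a) give
$$\alpha\sigma^2\le\mathbb E|\mathbb E_tU|^2\le\frac{|\mathbb E[U1_B]|^2}{1-u}+\mathbb E[|U|^21_{A\setminus B}]\le(2u+\sqrt{\kappa u})\,\sigma^2 .$$
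Hence there is $\theta\in(0,1/2]$, depending only on $d$, such that $P(B)\le(1-\theta)P(A)$ for every child $B$ of a branching cluster $A$.

*Narrow clusters create few nodes.* Fix $t$. Let $q_t$ be the sum of $k_A-1$ over all narrow clusters that branch at stages $s\le t$. Put $b:=4\beta^2/\alpha^2$, $p:=1/(1+\alpha)$ and $y_A:=b\,n_tP(A)$. By (E3) and $n_s\le n_t$, these clusters satisfy $1\le k_A\le y_A^{\,p}$. Summing over them gives
$$q_t\le\sum_Ay_A^{\,p}=b\,n_t\,\mathbb E\sum_A1_A\,y_A^{\,p-1}.$$
The clusters in this sum that contain a given point form a chain. Along the chain, $y_A$ shrinks each time by a factor at most $1-\theta$ and stays at least 1. The sum under the expectation is therefore at most $\Lambda:=\sum_{j\ge0}(1-\theta)^{j(1-p)}$.

We now fix $\beta$ such that $b\Lambda\le1/3$. Then $q_t\le n_t/3$. The number $\ell_t:=n_t-q_t$ equals 1 plus the sum of $k_A-1$ over the wide clusters up to stage $t$, and
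$$n_t\le\tfrac32\,\ell_t\qquad(t=1,\dots,T).\tag{10}$$

*Wide clusters lower the determinant.* Let $A$ be wide at stage $t$. By (E2),
$$\|1_A(\mathbb E_t-\mathbb E_{t-1})\xi_t\|^2=V_t(A)-V_t'(A)\ge\alpha V_t(A).$$
Since $A$ is convex and $\zeta_t$ is linear in $\xi$, Lemma 2.2(e) and (3) give
$$\|1_A(\mathbb E_t-\mathbb E_{t-1})\zeta_t\|^2\le\|1_A(\zeta_t-\mathbb E_{t-1}\zeta_t)\|^2\le\beta^2P(A)\le\alpha V_t(A)/4.$$
By the triangle inequality, $\|1_A(\mathbb E_t-\mathbb E_{t-1})L_tX\|^2\ge\alpha V_t(A)/4$.

Let $W_t$ be the sum of $V_t(A)$ over the wide clusters at stage $t$. The trace in (6) is at most 6 by (E1). Thus (7) yields
$$\rho_t\ge1+\alpha W_t/24.\tag{11}$$

*Comparison with the growth of the tree.* Put $x:=\ell_t/\ell_{t-1}\ge1$. In the following sums, $A$ runs through the wide clusters at stage $t$. By (10) there are at most $2\ell_{t-1}$ of them. Moreover, by the definition of $\ell_t$, (E3) and (10),
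$$\sum_Ak_A\ge(x-1)\ell_{t-1},\qquad W_t\ge\frac{\alpha}{2x\ell_{t-1}}\sum_Ak_A^{1+\alpha}.$$
If $x\le2$, it follows that $W_t\ge\alpha(x-1)/4$. If $x\ge2$, Jensen's inequality gives
$$\sum_Ak_A^{1+\alpha}\ge(2\ell_{t-1})^{-\alpha}(x\ell_{t-1}/2)^{1+\alpha}\ge\ell_{t-1}x^{1+\alpha}/8,$$
and so $W_t\ge\alpha x^\alpha/16$. In both cases $W_t\ge\alpha(x^\alpha-1)/16$. From (11) and concavity we obtain
$$\rho_t\ge1+\frac{\alpha^2}{384}(x^\alpha-1)\ge x^{\alpha^3/384}.$$

We multiply over $t$ and use (4) and (5). This gives $\ell_T^{\alpha^3/384}\le G(\beta\varepsilon/\sqrt{3d})^4$. Finally, (10) implies $n_T\le\lfloor3\ell_T/2\rfloor\le\ell_T^2$. □

**Theorem 4.3** *Let $\xi$ be Gaussian. Run Algorithm 2.1 with $\mu=P$, arbitrary positive tolerances, and rule* (F) *or* (M). *Then* (1) *holds, with $C_0$ absolute and $c,C$ depending only on $d$.*

*Proof* The tree is admissible in the definition of $N(\varepsilon)$, so $N(\varepsilon)\le n_T$. The remaining inequalities follow from Lemma 4.1 and Propositions 3.1 and 4.2. □

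The comparison holds at all stages simultaneously. If any tree has $\tilde n_t$ nodes and $L_1$-error at most $c\varepsilon_t/C_0$ at each stage $t$, then $n_t\le\tilde n_t^{\,C}$ for all $t$. In particular, the total numbers of nodes satisfy $\sum_tn_t\le(\sum_t\tilde n_t)^C$.

### 4.2 Two thresholds

The power $C$ can be lowered by branching less often and more thoroughly. This also removes the need for Lemma 2.2(e). The device resembles the rare switching used in [1].

**Algorithm 4.4** (*Two thresholds*). Let $\beta\in(0,1)$. Run Algorithm 2.1 with $\mu=P$ and rule (M), and select the tolerances as follows.

**Step t:** If $\sum_{A\in\mathcal C_{t-1}}V_t(A)\le\varepsilon_t^2$, use the tolerance $\varepsilon_t$, so that no cluster branches. Otherwise use the tolerance $\beta\varepsilon_t$.

**Theorem 4.5** *For each $\delta\in(0,1]$ there are $\beta,c\in(0,1)$, depending only on $d$ and $\delta$, with the following property. For every log-concave $\xi$ and all positive tolerances, Algorithm 4.4 yields $\|\xi_t-\xi_{{\rm tr},t}\|\le\varepsilon_t$ for $t=2,\dots,T$, and*
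$$n_T\le G(c\varepsilon)^{1+\delta}\le N(c\varepsilon/C_0)^{1+\delta}.$$

*Proof* The error bound holds by construction. Consider the normalized case, and apply Lemma 3.2 with $\beta$ and $\delta/3$. Fix a stage $t$ at which the smaller tolerance is used. Let $\Gamma:=\operatorname{Cov}(\xi_t-\mathbb E_{t-1}\xi_t)$ have eigenvalues $\lambda_1,\dots,\lambda_d$. Since $\operatorname{tr}\Gamma>1$, we have
$$D:=\det(I+\Gamma/\beta^2)\ge\beta^{-2}.$$

First we bound the number of new nodes. In every cluster, quantize the component of $\xi_t$ along the $i$th eigenvector of $\Gamma$ by $k_i:=1+\lfloor\sqrt{\kappa d\lambda_i}/\beta\rfloor$ points, as in Lemma 2.2(c). The conditional variances of this component average to $\lambda_i$. So the product grids have total error at most $\sum_i\kappa\lambda_i/k_i^2\le\beta^2$. Projecting the grids onto the convex supports does not increase the error. By minimality,
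$$(n_t/n_{t-1})^2\le\prod_{i=1}^dk_i^2\le(1+\kappa d)^dD.\tag{12}$$

Next we compare $D$ with $\rho_t$. For $Q\succ0$, the quotient
$$\frac{\det(I+L_tQL_t^\top/\beta^2)}{\det Q}=\det(Q^{-1}+L_t^\top L_t/\beta^2)$$
is nonincreasing in $Q$. By (6), $L_tQ_tL_t^\top\preceq4\beta^2I$. Comparing $Q=Q_{t-1}$ with $Q=Q_t$, we get
$$\det(I+L_tQ_{t-1}L_t^\top/\beta^2)\le5^d\rho_t .$$
From $\xi_t=L_tX+\zeta_t$ and (3) we have $\Gamma\preceq2L_tQ_{t-1}L_t^\top+2\beta^2I$. Hence $D\le15^d\rho_t$.

With $C_1:=15^d(1+\kappa d)^d$, it follows that $(n_t/n_{t-1})^2\le C_1\rho_t$ and $\rho_t\ge15^{-d}\beta^{-2}$. Choose $\beta$ so small that $(15^{-d}\beta^{-2})^{\delta/3}\ge C_1$. Then
$$(n_t/n_{t-1})^2\le\rho_t^{1+\delta/3}.$$
This also holds at all other stages, where $n_t=n_{t-1}$. Multiply over $t$ and use (4), (5) and $(1+\delta/3)^2\le1+\delta$. This proves the first bound, and Proposition 3.1 gives the second. □

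Minimality was used only in (12), so the product grids themselves would serve equally well. The next example shows that the power cannot be 1, whatever accuracy factor and adapted construction are allowed.

*Example 4.6* Fix $\Lambda\ge1$ and put $a:=4(2\Lambda+1)$. Let $Z,Y_1,\dots,Y_m$ be independent standard normal variables, and let
$$\xi_{t+1}:=a^tZ+Y_t,\qquad\varepsilon_{t+1}:=2\qquad(t=1,\dots,m).$$
Quantizing $Z$ with error $a^{-m}$ shows that $N(\varepsilon)\le\lceil\sqrt\kappa\,a^m\rceil$. Let $\xi_{\rm tr}$ be any adapted process with $n$ scenarios whose $L_2$-error is at most $2\Lambda$ at each stage.

We argue as in the proof of the van Trees inequality. The variable $f_t:=a^{-t}\xi_{{\rm tr},t+1}$ satisfies $\|Z-f_t\|\le a^{1-t}/4$. The Gaussian variable $S_t:=Z-\sum_{s\le t}a^sY_s$ is uncorrelated with $\xi_2,\dots,\xi_{t+1}$, hence independent of $f_t$. Thus $\mathbb E[(Z-f_t)S_t]=1$.

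With $\mathcal G:=\sigma(Z,\xi_{\rm tr})$, the Cauchy–Schwarz inequality gives $\|\mathbb E[S_t|\mathcal G]\|\ge4a^{t-1}$. Since $\|S_{t-1}\|\le2a^{t-1}$, we obtain $\|\mathbb E[Y_t|\mathcal G]\|\ge2/a$. The Gaussian rate-distortion bound [4, Chap. 10] now yields
$$I(Y_t;Z,\xi_{\rm tr})\ge-\tfrac12\log(1-4/a^2)\ge2/a^2,\qquad I(Z;\xi_{\rm tr})\ge(m-1)\log a.$$
By the chain rule and independence,
$$\log n\ge I(Z;\xi_{\rm tr})+\sum_{t=1}^mI(Y_t;Z,\xi_{\rm tr})\ge(m-1)\log a+2m/a^2 .$$
For large $m$ this gives $n>N(\varepsilon)^{1+\delta}$ with $\delta:=1/(a^2\log a)$.

Without an assumption on the law, no power suffices.

*Example 4.7* Let $a\ge2$, and let $s_1,\dots,s_m$ be independent fair signs. Let $\tau\in\{0,\dots,m\}$ be independent of them, with $\mathbb P(\tau\ge t)=a^{-2t}$ for $t\le m$. Put $\xi_{t+1}:=a^ts_t1_{\{\tau\ge t\}}$. Keeping only the last nonzero entry of each path gives $2m+1$ scenarios, with $L_2$-error at most $1/a$ at each stage.

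An adapted approximation takes the form $f_t(s_1,\dots,s_t)$ at stage $t+1$ on the event $\{\tau\ge t\}$. If its $L_2$-errors are at most $1/2$, then $\mathbb P(s_tf_t\le0)\le1/4$. Every value of $(f_1,\dots,f_m)$ occurs as a scenario on $\{\tau=m\}$. Fano's inequality, applied to each sign, shows that there are at least $e^{m/8}$ such values. The accuracy factor $a/2$ is arbitrary.

## 5 Sampled scenarios

In practice the algorithm is applied to finitely many scenarios, and its nodes are values of these scenarios. The size bound survives, whatever the size of the sample.

**Theorem 5.1** *There are $c,C>0$, depending only on $d$, with the following property. Let $\xi$ be Gaussian, and let $\hat P$ be the empirical measure of $M$ independent paths. Run Algorithm 2.1 with $\mu=\hat P$, rule* (F) *and deterministic tolerances $\varepsilon$. For $\tau\in(0,1)$ put*
$$M_0:=\big(2\,G(c\varepsilon)\log(eT/\tau)\big)^C.$$
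*Then $n_T\le M_0$ with probability at least $1-\tau$. If $M\ge M_0$, then with probability at least $1-\tau$*
$$n_T\le G(c\varepsilon)^C\quad\text{and}\quad\|\xi_t-\xi_{{\rm tr},t}\|\le\sqrt2\,\varepsilon_t\quad(t=2,\dots,T),$$
*where the norms refer to the true law $P$.*

*Proof* Since always $n_T\le M$, it suffices to prove the second assertion. Consider the normalized case, and let $\nu\ge G(\varepsilon)$ be the bound of Proposition 4.2. Put
$$R^2:=4d\nu^2\log(4dMT/\tau),\qquad J:=\lceil\nu(4R^2)^{1/\gamma}\rceil .$$

*Uniform approximation.* Every coordinate of $\xi$ has variance at most $\nu^2$. Hence $P(|\xi_t|>R)\le\tau/(2M^2T)$. With probability at least $1-\tau/2$, all sampled values at all stages have norm at most $R$.

Let $\mathcal S$ consist of all intersections of at most $J$ sets of the form $\{q(\xi_s)\ge0\}$ or $\{q(\xi_s)>0\}$, where $s\le T$ and $q$ is a polynomial of degree at most 2. By Sauer's lemma, $\mathcal S$ has at most $(2T(M+1)^v)^J$ traces on $M$ points, where $v:=\binom{d+2}2$. The Vapnik–Chervonenkis inequality [7, Theorem 12.5] bounds the probability of a uniform deviation above $\eta$ by $8e^{-M\eta^2/32}$ times this number. So, with probability at least $1-\tau/2$,
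$$\sup_{S\in\mathcal S}|\hat P(S)-P(S)|\le\eta:=C_2\sqrt{J\log(eMT/\tau)/M},\tag{13}$$
where $C_2\ge1$ depends only on $d$. We assume from now on that both events occur.

As long as the algorithm has at most $J$ cells, each cell $B$ is an intersection of at most $J-1$ half-spaces, each involving one stage. Let $|a|\le R$, and integrate (13) for the sets $B\cap\{|\xi_t-a|^2>y\}$ over $0\le y\le4R^2$. Larger $y$ contribute nothing under $\hat P$. Under $P$ they contribute at most $4\mathbb E[|\xi_t|^21_{\{|\xi_t|>R\}}]\le\sqrt\kappa R^2/M$. Therefore
$$\Big|\int_B|\xi_t-a|^2\,d(\hat P-P)\Big|\le\omega:=(4+\sqrt\kappa)R^2\eta.\tag{14}$$

Both $R^2$ and $J$ are bounded by fixed powers of $2\nu\log(eMT/\tau)$. Hence, for any $c_1>0$ depending only on $d$, a sufficiently large exponent in $M_0$ ensures that
$$\omega\le c_1/J,\qquad\eta\le c_1/(R^2J)\qquad(M\ge M_0).$$
We take $c_1$ small enough for the estimates below.

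We show by induction on $t$ that the partitions are economical with respect to $P$. Assume this up to stage $t-1$. Then $n_{t-1}\le\nu$ by Proposition 4.2.

*The selection steps.* Suppose that (2) fails with $j\le J$ nodes. Let $B$ be a cell of largest empirical error $\hat e$, so that $\hat e>1/J$. Let $a$ be its node, and write its error under $P$ as $P(B)s^2$. By (14), $P(B)s^2\ge\hat e/2$. Moreover,
$$P(B)\ge\frac{\hat e}{4R^2}-\eta\ge\frac1{8R^2J},$$
so that $\eta\le\pi_0P(B)/2$. For the ball $K$ of Lemma 2.3, (13) then gives $\hat P(B\cap\{\xi_t\in K\})\ge\pi_0P(B)/2>0$. Any sampled path in this set supplies a candidate that lowers the empirical error by at least $\pi_0P(B)s^2/32\ge\gamma\hat e$.

Thus the step multiplies the total error by at most $1-\gamma/j$. The initial error is at most $4R^2$, and $4R^2(\nu/J)^\gamma\le1$. Hence the selection stops with $n_t\le J$. By (14),
$$\|\xi_t-\xi_{{\rm tr},t}\|^2\le1+J\omega\le2,$$
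which implies (E1).

*The branching clusters.* Let $A$ have $k\ge2$ children. As in Lemma 4.1, its successive empirical errors $\hat e_i$ satisfy (8) and (9). In particular, $\hat e_1\ge\gamma k/(6J)$. This gives
$$k\omega\le\frac\gamma8\,\hat e_1,\qquad P(A)\ge\frac{\hat e_1}{4R^2}-\eta\ge\frac{\gamma}{24R^2J}.$$
Thus $\eta\le24c_1P(A)/\gamma$. By Lemma 2.2(b) and (13), some candidate lies within squared distance $\frac\gamma8V_t(A)/P(A)$ of $\mathbb E[\xi_t|A]$.

Now (14) yields $\hat e_1\le(1+\gamma/8)V_t(A)+\omega$, and hence $V_t(A)\ge(1-\gamma/4)\hat e_1$. On the other hand,
$$V_t'(A)\le\hat e_k+k\omega\le(1-7\gamma/8)\,\hat e_1 .$$
Together with (9), these estimates give (E2) and (E3), because $\alpha=\gamma/12$. The induction is complete, and Proposition 4.2 yields $n_T\le\nu$. □

## 6 Choice of the tolerances

Suppose that only the total error $\|\xi-\xi_{\rm tr}\|^2=\sum_t\|\xi_t-\xi_{{\rm tr},t}\|^2$ matters. Let $N^*(\bar\varepsilon)$ be the least number of scenarios of any process within $L_2$-distance $\bar\varepsilon$ of $\xi$.

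Let $\Sigma=O\operatorname{diag}(\lambda_i)O^\top$, with $O$ orthogonal, be the covariance matrix of $(\xi_2,\dots,\xi_T)$. We assume that none of these stages is deterministic and that $0<\bar\varepsilon^2\le\operatorname{tr}\Sigma$. Choose $\vartheta>0$ with $\sum_i\min\{\lambda_i,\vartheta\}=\bar\varepsilon^2$, and set
$$\varepsilon_t^2:=\text{trace of the diagonal block of stage $t$ in }\;O\operatorname{diag}(\min\{\lambda_i,\vartheta\})O^\top.\tag{15}$$
These are the stagewise errors in the classical reverse water-filling solution. They satisfy $\sum_t\varepsilon_t^2=\bar\varepsilon^2$.

**Corollary 6.1** *Let $\xi$ be Gaussian, let $\varepsilon$ be given by* (15), *and let $c,C$ be as in Theorem 4.3. Algorithm 2.1 with $\mu=P$, tolerances $\varepsilon/c$ and either rule yields*
$$\|\xi-\xi_{\rm tr}\|\le\bar\varepsilon/c,\qquad n_T\le N^*(\bar\varepsilon)^C.$$
*For Algorithm 4.4 the same holds with the power $1+\delta$ and the constants of Theorem 4.5.*

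*Proof* It suffices to show that $G(\varepsilon)\le N^*(\bar\varepsilon)$. Put $D:=\operatorname{diag}(\max\{1,\lambda_i/\vartheta\})$. For a set $S$ of coordinates, let $Y$ consist of the corresponding rows of $O\operatorname{diag}(\min\{\lambda_i,\vartheta\})^{1/2}$. The Cauchy–Binet formula and Hadamard's inequality give
$$\det\Sigma_S=\det(YDY^\top)\le\det D\,\det(YY^\top)\le\det D\prod_{(t,i)\in S}\varepsilon_t^2 .$$
Hence $\log G(\varepsilon)\le\frac12\log\det D$. The right-hand side is the rate-distortion function of $\xi$ at distortion $\bar\varepsilon^2$ [4, Theorem 10.3.3], which is at most $\log N^*(\bar\varepsilon)$. □

The linear rule [11, (43)] keeps all tolerances within a factor 3 of each other. No rule with this property can replace (15).

*Example 6.2* Let $T=m^2$ with $m\ge2$. Let $\xi_2,\dots,\xi_{m+1}$ be independent standard normal variables, and let $\xi_t=\xi_{m+1}$ for $t>m+1$. For $\bar\varepsilon^2=2m$, quantizing $\xi_{m+1}$ alone shows that $N^*(\bar\varepsilon)=O(\sqrt m)$. Tolerances within a factor 3 of each other with $\sum_t\varepsilon_t^2=O(\bar\varepsilon^2)$ are all $O(m^{-1/2})$. By Proposition 3.1, they force $\log n_T\ge\frac m2\log m-O(m)$.

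Finally, we consider fine time discretizations.

*Example 6.3* Let $\xi$ be scalar and Gaussian with $\operatorname{Var}(\xi_t-\xi_s)\le(|t-s|/T)^{2H}$, where $0<H\le1$. Let all tolerances equal $\epsilon$. For $S=\{t_1<\dots<t_k\}$ and $t_0:=1$, the minor $\det\Sigma_S$ is a product of conditional variances. Hence
$$\det\Sigma_S\le\prod_{i=1}^k\big((t_i-t_{i-1})/T\big)^{2H}\le k^{-2Hk}.$$
Maximizing over $k$ gives $\log G(\varepsilon)\le(H/e)\,\epsilon^{-1/H}$. By Theorem 4.3, $\log n_T=O(\epsilon^{-1/H})$ uniformly in $T$. Thus the number of scenarios stays bounded as the time grid is refined.

For the Gaussian random walk with increments of variance $1/T$, take equally spaced stages with gap $\lceil e^2C_0^2\epsilon^2T\rceil$. Proposition 3.1 shows that $\log N(\varepsilon)$ is at least of order $\epsilon^{-2}$, provided $\epsilon$ is small and $T\ge\epsilon^{-2}$. In this range the power in (1) can be absorbed into the tolerance. For some absolute $\Lambda$, the forward tree with tolerances $\Lambda\epsilon$ has at most $N(\varepsilon)$ scenarios.

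## 7 Conclusions

For Gaussian inputs and mean-square tolerances, the loss caused by the myopia of the forward construction is bounded uniformly in the horizon. Up to a power and a rescaling of the tolerances, the size of the tree and the least size of any approximation are both given by a largest principal minor of the covariance matrix. With two thresholds and minimal reductions, the power comes arbitrarily close to 1 for all log-concave inputs.

The constants in our proofs are large. We have not proved size bounds for the algorithm run with $r\ne2$, including the choice $r=1$ of the experiments in [11]. We also do not know whether Theorem 4.3 holds with the power $1+\delta$, or for all log-concave laws. Our estimates concern the $L_r$-term of the stability bound [11, Theorem 3.1]. The trees are adapted to $\xi$, but the filtration distance in that bound depends on the optimization model and is not estimated here.
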